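\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newcommand{\la}{\lambda}
\newcommand{\E}{\mathbb{E}}

\title{Optimizing Curbside Parking in the Exact Queueing Network: Convexity in Demand for Exponential Parking Times with a Common Mean}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dowling, Fiez, Ratliff and Zhang modeled curbside parking as a network of loss queues in which rejected drivers move on to neighboring block-faces. They showed that maximizing occupancy under congestion constraints is a convex problem when each block-face is approximated by an isolated queue with Poisson input. We remove this approximation. For Poisson demand and exponential parking times with a common mean, we prove that the exact rejection rate of every block-face is jointly convex in the demands at all block-faces. The finite street graph, the capacities, the Markov routing and the travel time laws are arbitrary. Maximizing district occupancy under the true congestion constraints is therefore a convex program in the demands. Convexity of rejections extends to time-varying demand, and to mean parking times that do not decrease along routes. For exponential parking times with arbitrary means, we also prove that the isolated-queue formula is a lower bound on the true congestion at every block-face. Examples show that convexity can fail with other mean parking times, with fixed parking times under time-varying demand, or with occupancy as the decision variable.
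\end{abstract}

\section{INTRODUCTION}

A driver who finds a block-face full continues to the next one. There the driver either adds to traffic again or takes a space that someone else would have used. The price of parking on one street therefore affects congestion on many others.

\citet{dowling2017a} described this behavior by a network of queues that exchange their rejected customers. The stationary law of this network is not known, so they replaced the input of each block-face by a Poisson stream. The rejection rate of a block-face is then a function of its own occupancy. Their main theorem says that, in this \emph{single-node approximation}, choosing prices to maximize occupancy under caps on rejection rates is a convex problem.

Rejected drivers, however, arrive in bursts, and they tend to arrive when the neighborhood is already full. The approximation can miss the true rejection rate by an arbitrarily large factor. This leads to the question we study: \emph{Is the planner's problem still convex when the caps apply to the congestion that the network actually produces?}

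With Poisson demand and exponential parking times, our contributions are:
\begin{enumerate}
\item \textit{Modeling}: we show that the single-node approximation never overestimates the long-run rejection rate of any block-face (Theorem~\ref{thm:lower}). We also give conditions for these rates to be finite.
\item \textit{Control}: our main result (Theorem~\ref{thm:main}) is that the exact expected rejections at each block-face are jointly convex in demand, across both locations and times. It requires that the mean parking time not decrease along any edge, which holds in particular for a common mean. The planner's problem is then convex in the demands. The theorem of \citet{dowling2017a} follows from the case of a graph with no edges.
\item \textit{Application}: under the same condition we obtain a convex formulation of pricing by time of day. We mark the limits of the main theorem by four counterexamples (Proposition~\ref{prop:examples}).
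\end{enumerate}

Section~\ref{sec:mot} gives motivation and earlier work. Section~\ref{sec:model} defines the model, and Section~\ref{sec:network} treats its long-run behavior. The optimization problem and the main theorem are in Section~\ref{sec:opt}. Section~\ref{sec:app} contains consequences and counterexamples, and Section~\ref{sec:conc} concludes. Proofs are in the appendix.

\section{Motivation}\label{sec:mot}

\subsection{Error of the Single-Node Approximation}

Take one space with exponential parking times of rate $\mu$. Suppose rejected drivers circle the block in an exponential time of rate $\theta$ and try again. This is the $M/M/1$ retrial queue. At occupancy $u$, the mean number of circling drivers is $(1+\mu/\theta)u^2/(1-u)$ \citep{falin1997}. The rejection rate is thus
\[
(\mu+\theta)\frac{u^2}{1-u},\qquad\text{whereas the approximation gives}\qquad \mu\frac{u^2}{1-u}.
\]
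For one-hour stays and three-minute circuits these differ by a factor of $21$. The exact problem is therefore not a small perturbation of the approximate one.

\subsection{Related Work}

Convexity for a single queue is classical. \citet{harel1990} proved that the throughput of the Erlang loss system is jointly concave in the arrival and service rates; see also \citet{krishnan1990}. This already implies the convexity needed by \citet{dowling2017a}. Finite waiting rooms were studied by \citet{pacheco1994}, and the $M/M/k$ queue by \citet{grassmann1983} and \citet{lee1983}.

Networks with rerouting are usually analyzed by approximation or in a limit. \citet{dowling2017b} test the single-node approximation by simulation. They also state a stability condition, which they argue for by letting travel times become small. \citet{cuesta2026} derive an Erlang fixed point as the mean-field limit of a symmetric system with random retrials. \citet{wong2013} show that the Erlang fixed point underestimates blocking in a symmetric overflow model whose exact blocking probability is explicit. \citet{kale2026} include neighbor effects in parking prices through a logit model of occupancy.

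The closest exact results we know on general graphs concern parking processes in which cars never leave. There, \citet{bahl2022} prove that cruising time is convex in the initial number of cars at any one site, and \citet{bourabee2026} bound expected cruising from below by a deterministic mass recursion. Convexity in each demand separately is not enough for optimization, even with nonnegative cross derivatives, as the function $\la_1\la_2$ shows. We know of no earlier joint convexity theorem for general rejection networks.

Several of our tools are borrowed. Propagating inequalities through a value function is standard in queueing control \citep{koole2007}. \citet{dughmi2011} used a semidefinite matrix of second differences to obtain concavity under Poisson sampling. Viewing overflow as a Poisson stream with random intensity is classical \citep{kuczura1973}. The test function in Appendix~\ref{app:lower} is the marginal cost of \citet{ott1986}. The main new step is Proposition~\ref{prop:key}, which identifies inequalities that the rejection dynamics preserve.

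\section{Queueing Model}\label{sec:model}

\subsection{Model Setup}

The block-faces are the vertices of a finite digraph $D=(V,E)$, with loops allowed. Block-face $i$ has $k_i\ge1$ spaces, and parking times there are exponential with rate $\mu_i>0$. New drivers arrive at $i$ in a Poisson process with locally integrable intensity $\la_i(s)\ge0$. We call $\la=(\la_i)_{i\in V}$ the \emph{demand}. The network is empty at time $0$.

\subsection{Queues Interacting Via Rejections}

A driver who reaches $i$ takes a free space if there is one, and leaves the network after parking. Otherwise the driver is \emph{rejected}. With probability $P_{ij}$ a rejected driver next tries $j$, after a travel time with law $G_{ij}$ on $[0,\infty)$. With probability $1-\sum_jP_{ij}$ the driver gives up. The edges are the pairs with $P_{ij}>0$. All arrival processes, routing choices and durations are independent.

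A driver's \emph{itinerary} is the sequence of calls, each a block-face and a time, that the driver would make if rejected everywhere. To exclude instantaneous circling, we assume throughout that an itinerary has a finite expected number of calls in bounded time. This holds if no $G_{ij}$ is concentrated at $0$, and also if $D$ is acyclic.

Let $N_i(s)$ be the number of cars parked at $i$ at time $s$. Let $A_i(s)$ and $R_i(s)$ count the attempts and the rejections at $i$ during $[0,s]$.

\subsection{Stationary Distribution of a Single Queue}

If an isolated block-face receives Poisson input of rate $y$, its stationary law is the Poisson law of parameter $\rho=y/\mu_i$ conditioned on $\{0,\dots,k_i\}$. Its rejection rate is
\begin{equation}\label{eq:erlang}
L_i(y)=y\,B_{k_i}(y/\mu_i),\qquad B_n(\rho)=\frac{\rho^n/n!}{\sum_{j=0}^n\rho^j/j!}.
\end{equation}
The function $L_i$ is increasing, and $B_n(\rho)$ decreases in $n$. The occupancy $(y-L_i(y))/(k_i\mu_i)$ is an increasing bijection from $[0,\infty)$ to $[0,1)$; call its inverse $f_i$. The single-node approximation assigns the rejection rate $L_i(f_i(u))$ to a block-face with occupancy $u$.

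\section{Network of Queues}\label{sec:network}

In this section demand is constant in time and the rates $\mu_i$ are arbitrary.

\begin{lemma}\label{lem:limits}
As $T\to\infty$, $N_i(T)$ converges in law to a variable $N_i^\infty$, and the limits
\[
r_i=\lim_{T\to\infty}\frac{\E R_i(T)}{T},\qquad y_i=\lim_{T\to\infty}\frac{\E A_i(T)}{T}
\]
exist in $[0,\infty]$. The rate $r_i$ and the occupancy $u_i=\E N_i^\infty/k_i$ are nondecreasing in $\la$. With $0\cdot\infty=0$,
\begin{equation}\label{eq:flow}
y_i=\la_i+\sum_jP_{ji}r_j=r_i+k_i\mu_iu_i .
\end{equation}
\end{lemma}

See Appendix~\ref{app:limits} for the proof. The rate $r_i(\la)$ is the exact congestion produced by block-face $i$.

\subsection{Uniform Network}

Suppose that nobody gives up, and that the symmetries of the model act transitively on $V$. All block-faces then share the same $k$, $\mu$, $\la$, $r$ and $u$. If $r$ is finite, \eqref{eq:flow} gives $u=\la/(k\mu)$. The rate $r$ cancels from the equation, so even here conservation of flow does not determine congestion.

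\subsection{Non-uniform Network}

Although we have no formula for $r_i$, the error of the single-node approximation always has the same sign.

\begin{theorem}\label{thm:lower}
For constant demand and any rates $\mu_j$, every block-face with $r_i<\infty$ has $u_i<1$ and
\[
r_i\ \ge\ L_i(y_i)\ \ge\ L_i(f_i(u_i)).
\]
\end{theorem}

The proof, in Appendix~\ref{app:lower}, shows that attempts at a block-face are positively correlated with the number of cars parked there. Within this model, congestion estimates computed from occupancy data, such as those of \citet{dowling2017a} for San Francisco, are therefore lower bounds.

\begin{lemma}\label{lem:stable}
If $P$ has spectral radius less than $1$, then all $r_i$ are finite. If $P$ is stochastic and irreducible and the travel times are exponential, then all $r_i$ are finite if and only if $\sum_i\la_i<\sum_ik_i\mu_i$.
\end{lemma}

This is proved in Appendix~\ref{app:stable}. The convexity results below do not rely on it.

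\section{Optimizing parking availability}\label{sec:opt}

\citet{dowling2017a} let a price $p_i$ set the occupancy $1-\alpha p_i$ of block-face $i$. Writing $\mathcal U(p)$ for the resulting aggregate occupancy, their problem is
\begin{equation}\label{eq:P1}
\underset{p}{\text{maximize}}\ \ \mathcal U(p)\qquad\text{subject to}\quad L_i\big(f_i(1-\alpha p_i)\big)\le\bar x_i,\quad i\in V,\tag{P-1}
\end{equation}
where $\bar x_i<\infty$ is the congestion allowed at $i$.

In the network, prices act on demand, and the occupancies result from the dynamics. Let $\mathcal D\subseteq[0,\infty)^V$ be the set of demands that admissible prices can produce. If each $\la_i$ is a continuous function of its own price, and each price ranges over an interval, then $\mathcal D$ is a box. If $\la$ is an affine function of a price vector in a convex set, which allows substitution between streets, then $\mathcal D$ is again convex. The exact problem is
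\begin{equation}\label{eq:P2}
\underset{\la\in\mathcal D}{\text{maximize}}\ \ \sum_iw_ik_i\mu_iu_i(\la)\qquad\text{subject to}\quad r_i(\la)\le\bar x_i,\quad i\in V.\tag{P-2}
\end{equation}
We allow any weights $w\ge0$ with $w\ge Pw$, which includes all constant weights. For $w\equiv1$ the objective is the rate at which drivers are served. For a common rate $\mu$ and $w\equiv1/(\mu\sum_ik_i)$ it is the \emph{district occupancy}, the fraction of all spaces in use.

\begin{theorem}\label{thm:main}
In the model of Section~\ref{sec:model}, suppose that
\begin{equation}\label{eq:T}
\mu_i\ge\mu_j\quad\text{whenever }P_{ij}>0 .
\end{equation}
\begin{enumerate}[label=(\alph*)]
\item Let $T<\infty$, and let $c_i:[0,T]\to[0,\infty)$ be continuous with $e^{-\mu_is}c_i(s)$ nonincreasing. Then
\[
J(\la)=\sum_i\E\int_0^Tc_i(s)\,dR_i(s)
\]
is a convex nondecreasing function of the time-varying demand $\la$.
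\item For constant demand, each $r_i:[0,\infty)^V\to[0,\infty]$ is jointly convex.
\item If $\mathcal D$ is convex and $w\ge Pw$, then \eqref{eq:P2} is a convex optimization problem.
\end{enumerate}
\end{theorem}

On a strongly connected graph, \eqref{eq:T} says that the mean parking time is the same everywhere. When demand is affine in the prices, (c) gives convexity in the prices as well.

The proof is in Appendix~\ref{app:main}, and its idea is as follows. Second derivatives of $J$ measure the interaction between two additional cars. These move independently until they compete for the last free space of a block-face. Independent motion changes the matrix $H$ of second differences into a matrix $KHK^{\top}$, and competition adds a diagonal matrix. The diagonal entries are nonnegative if sending a car onward costs at least as much as letting it stay, and \eqref{eq:T} guarantees this.

To recover the theorem of \citet{dowling2017a}, take $P=0$. Then \eqref{eq:T} holds for any rates and $r_i=L_i(\la_i)$, so $L_i$ is convex. Hence $f_i$, the inverse of an increasing concave function, is convex, and so are the constraints of \eqref{eq:P1}. In a uniform network with one district-wide price, $u=\la/(k\mu)$ wherever $r$ is finite. In that case \eqref{eq:P1} itself, with its price law unchanged, remains convex when the exact rejection rate is put in the constraint.

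\section{APPLICATION}\label{sec:app}

\subsection{Pricing by Time of Day}

Assume \eqref{eq:T}, and let the demand range over a convex set of profiles for one day. By Theorem~\ref{thm:main}(a), each of the constraints
\[
\E\int_0^T\mu_ie^{-\mu_i(T-s)}\,dR_i(s)\le\bar x_i
\]
is convex. Imposing them for every $i$ and every time $T$ caps a moving average of congestion throughout the day. The expected number of drivers who have entered and not given up by the closing time $T_1$ is
\[
\sum_i\int_0^{T_1}\la_i(s)\,ds-\sum_i\Big(1-\sum_jP_{ij}\Big)\E R_i(T_1),
\]
which is concave. Maximizing it under these caps is thus a convex problem, with no appeal to steady state.

\subsection{An Explicit Bound on the Optimum}

By \eqref{eq:flow}, on the feasible set of \eqref{eq:P2} we have
\begin{equation}\label{eq:objective}
\sum_iw_ik_i\mu_iu_i=w\cdot\la-(w-Pw)\cdot r .
\end{equation}
Consider maximizing $w\cdot\la-(w-Pw)\cdot x$ over $\la\in\mathcal D$ and $x\ge0$, subject to
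\[
L_i\Big(\la_i+\sum_jP_{ji}x_j\Big)\le x_i\le\bar x_i,\qquad i\in V.
\]
This program is explicit, and it is convex whenever $\mathcal D$ is. By Theorem~\ref{thm:lower}, the pair $(\la,r(\la))$ is feasible for it whenever $\la$ is feasible for \eqref{eq:P2}. Its value therefore bounds the exact optimum from above, whether or not \eqref{eq:T} holds.

\subsection{Limits of Convexity}

Call a network a \emph{row} if it consists of single spaces $1,2,\dots,n$ with $P_{i,i+1}=1$ and zero travel times, and drivers rejected at $n$ give up.

\begin{prop}\label{prop:examples}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item For a row of two spaces, the conclusion of Theorem~\ref{thm:main}(a) holds if and only if $\mu_1\ge\mu_2$.
\item There is a row of three spaces, violating \eqref{eq:T}, for which $r_3$ is not convex.
\item If parking times are fixed instead of exponential, expected rejections need not be convex in time-varying demand, even for one space.
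\item For a row of two spaces with $\mu_1=\mu_2$, the set of attainable occupancy vectors $(u_1,u_2)$ is not convex.
\end{enumerate}
\end{prop}

The proof is in Appendix~\ref{app:examples}. Part (iv) is the reason that \eqref{eq:P2} is posed in terms of demand. For isolated block-faces either demand or occupancy gives a convex problem, but this ends once block-faces interact.

\section{CONCLUSIONS AND FUTURE WORKS}\label{sec:conc}

\subsection{Conclusions}

With Poisson demand and exponential parking times satisfying \eqref{eq:T}, the congestion produced by each block-face of a rejection network is jointly convex in demand. The planner's problem can thus be posed for the network itself, and every local optimum is global. For exponential parking times with any means, the single-node approximation gives a lower bound on long-run congestion.

\subsection{Future Works}

In general the rates $r_i$ must be estimated by simulation, and we have not bounded the effort this requires. Proposition~\ref{prop:examples}(iii) uses time-varying demand, so it leaves open whether the long-run rates are convex for non-exponential parking times. Our proof also requires all rejected drivers at a block-face to follow the same routing law. Drivers who remember their own destinations are not covered.

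\appendix
\section{Proofs}

\subsection{A Discrete-Time Network}\label{app:discrete}

Give each driver an entry time, an itinerary and a unit exponential variable $\xi$. A driver who parks at $i$ stays for time $\xi/\mu_i$. For $h>0$, the \emph{$h$-network} uses the same drivers and runs in steps $t=1,2,\dots$. A driver with entry time $s$ enters in step $\lceil s/h\rceil$. Every travel or parking duration $\tau$ becomes $\lfloor\tau/h\rfloor+1$ steps. Within a step, departures come first, followed by attempts in order of entry time.

Parking durations are now geometric: a car parked at $i$ stays for another step with probability $\beta_i=e^{-\mu_ih}$. A car rejected at $i$ makes its next attempt at $j$, exactly $l\ge1$ steps later, with probability
\[
q_{ij}(l)=P_{ij}\,G_{ij}\big([(l-1)h,lh)\big).
\]
Let $X_i(t)$ be the number of cars parked at $i$ just before the attempts of step $t$. Let $A_i^h(t)$ and $R_i^h(t)$ be the numbers of attempts and rejections at $i$ in that step.

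\begin{lemma}\label{lem:discrete}
Let $0\le T_0<T$ and $M=\lfloor T/h\rfloor$. For continuous $c$ and any $\phi:\{0,\dots,k_i\}\to\mathbb R$, as $h\to0$,
\begin{gather*}
\E\sum_{t\le M}c(th)R_i^h(t)\to\E\int_0^Tc\,dR_i,\qquad \E\phi(X_i(M))\to\E\phi(N_i(T)),\\
\E\sum_{T_0/h<t\le M}\phi(X_i(t))A_i^h(t)\to\E\int_{(T_0,T]}\phi(N_i(s-))\,dA_i(s).
\end{gather*}
\end{lemma}

\begin{proof}
The \emph{potential events} of a driver are the calls of the itinerary, together with the departure that would follow parking at each call. Almost surely, finitely many lie in $[0,T]$. Entry times have densities and are independent given their number. So, almost surely, no two drivers have simultaneous potential events, and none occurs at $T_0$ or $T$.

Rounding only delays potential events, and the delay of each tends to $0$. Hence, for small $h$, the potential events up to step $M$ are exactly those in $[0,T]$. None falls in step $M$, and each stays on its side of $T_0$. Events of different drivers fall in different steps and keep their order, and so do the successive calls of one driver. By induction over these events, the two networks have the same attempts, and each attempt sees the same number of parked cars in both.

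The three random variables therefore converge almost surely. Each is bounded by a constant times one plus the number of calls in $[0,T]$, which is integrable.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:limits}}\label{app:limits}

\begin{lemma}\label{lem:assoc}
In the $h$-network with constant demand, let $\phi$ be nondecreasing. Then $\E\phi(X_i(t))$ and $\E R_i^h(t)$ are nondecreasing in $t$ and in $\la$, and
\begin{equation}\label{eq:assoc}
\E\big[\phi(X_i(t))A_i^h(t)\big]\ge\E\phi(X_i(t))\;\E A_i^h(t).
\end{equation}
\end{lemma}

\begin{proof}
We represent the cruising cars by random Poisson means. For each $i$, $t$ and $1\le l\le k_i$, take a unit exponential $\varepsilon_{i,t,l}$ and a Bernoulli$(\beta_i)$ variable $\zeta_{i,t,l}$, all independent. Put $\Gamma_{i,t}(m)=\sum_{l\le m}\varepsilon_{i,t,l}$, so that $\Gamma_{i,t}(0)=0$. Starting from $\hat X_i(1)=0$, define
\begin{equation}\label{eq:recursion}
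\begin{aligned}
Y_i(t)&=h\la_i+\textstyle\sum_j\sum_{s<t}q_{ji}(t-s)\,\Theta_j(s),\\
\Theta_i(t)&=\big(Y_i(t)-\Gamma_{i,t}(k_i-\hat X_i(t))\big)^+,\\
C_i(t)&=\min\big\{k_i,\ \hat X_i(t)+\#\{1\le m\le k_i:\Gamma_{i,t}(m)\le Y_i(t)\}\big\},\\
\hat X_i(t+1)&=\textstyle\sum_{l\le C_i(t)}\zeta_{i,t,l}.
\end{aligned}
\end{equation}

Just before the attempts of step $t$, the state of the $h$-network consists of $X(t)$ and the numbers $D_i(t,t')$ of cars whose next attempt is at $i$ in step $t'\ge t$. Cars yet to enter are included. We claim that this state can be sampled as follows. Set $X(t)=\hat X(t)$. Then, given the variables $\varepsilon,\zeta$ of the steps before $t$, draw the $D_i(t,t')$ as independent Poisson variables with means
\[
h\la_i+\sum_j\sum_{s<t}q_{ji}(t'-s)\,\Theta_j(s).
\]

The claim holds for $t=1$. Assume it for $t$, and let $m=k_i-\hat X_i(t)$. Realize $D_i(t,t)$ as the number of points in $[0,Y_i(t)]$ of a unit Poisson process whose first $m$ points are $\Gamma_{i,t}(1),\dots,\Gamma_{i,t}(m)$ and whose later spacings are fresh independent exponentials. Cars corresponding to the first $m$ points park, and the others are rejected. So $C_i(t)$ cars are parked after the attempts.

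Given the variables $\varepsilon,\zeta$ up to step $t$, the numbers rejected are independent Poisson variables with means $\Theta_i(t)$. They are also independent of the $D_j(t,t')$ with $t'>t$. Routing the rejected cars independently splits these Poisson variables into independent Poisson variables, which are added to the $D_j(t,t')$. Using the $\zeta_{i,t,l}$ for the departures gives the claim for $t+1$.

It follows that $X_i(t)$ has the law of $\hat X_i(t)$, and that
\[
\E R_i^h(t)=\E\Theta_i(t),\qquad \E\big[\phi(X_i(t))A_i^h(t)\big]=\E\big[\phi(\hat X_i(t))Y_i(t)\big].
\]

Each right-hand side in \eqref{eq:recursion} is nondecreasing in $\la$, in $(-\varepsilon,\zeta)$, and in the quantities computed before it. This gives monotonicity in $\la$. It also shows that the recursion dominates the one started from the empty state at step $2$ with the same variables. The latter has at step $t+1$ the law that the former has at step $t$, which gives monotonicity in $t$.

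Finally, $\phi(\hat X_i(t))$ and $Y_i(t)$ are bounded nondecreasing functions of finitely many of the independent variables $(-\varepsilon,\zeta)$. Any two such functions have nonnegative covariance \citep{esary1967}. This proves \eqref{eq:assoc}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:limits}]
By Lemmas~\ref{lem:discrete} and~\ref{lem:assoc}, $N_i(T)$ is stochastically nondecreasing in $T$ and in $\la$. Running averages of a nondecreasing sequence are nondecreasing, so $\E R_i(T)/T$ is also nondecreasing in $T$ and in $\la$. This gives $N_i^\infty$, $r_i$ and the stated monotonicity. Counting attempts by their origin and by their outcome gives
\begin{align*}
\E A_i(T)&=\la_iT+\sum_jP_{ji}\int_{[0,T]}\E R_j(T-s)\,G_{ji}(ds)\\
&=\E R_i(T)+\E N_i(T)+\mu_i\int_0^T\E N_i(s)\,ds .
\end{align*}
After division by $T$, the integral in the first line tends to $r_j$. Indeed, Fatou's lemma gives the lower bound and $R_j(T-s)\le R_j(T)$ gives the upper bound. Hence $y_i$ exists and \eqref{eq:flow} holds.
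\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\begin{proof}
Drop the index $i$. By \eqref{eq:flow}, $y<\infty$. If $y=0$ then $r=u=0$, so assume $y>0$. Put $\rho=y/\mu$, $\phi(-1)=0$, and
\[
\phi(n)=B_k(\rho)/B_n(\rho),\qquad 0\le n\le k.
\]
Then $\phi$ is nondecreasing and $\phi(k)=1$. From \eqref{eq:erlang} we have $B_0=1$ and $1/B_n=1+n/(\rho B_{n-1})$, so
\begin{equation}\label{eq:poisson}
y\,\phi(n)-\mu n\,\phi(n-1)=L(y),\qquad0\le n\le k .
\end{equation}

Let $\Psi(n)=\sum_{0\le j<n}\phi(j)$. A successful attempt in state $n$ raises $\Psi(N)$ by $\phi(n)$, and a departure lowers it by $\phi(n-1)$. A rejection raises $R$ by $1=\phi(k)$. Departures occur at rate $\mu N(s)$, so
\begin{equation}\label{eq:balance}
\E R(T)+\E\Psi(N(T))=\E\int_0^T\phi(N(s-))\,dA(s)-\mu\int_0^T\E\big[N(s)\phi(N(s)-1)\big]ds .
\end{equation}
Fix $T_0>0$. Sum \eqref{eq:assoc} over $T_0/h<t\le M$, use monotonicity in $t$, and apply Lemma~\ref{lem:discrete}. Since $\phi\ge0$, this gives
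\[
\E\int_0^T\phi(N(s-))\,dA(s)\ge\E\phi(N(T_0))\,\big(\E A(T)-\E A(T_0)\big).
\]
Insert this in \eqref{eq:balance} and divide by $T$. Letting $T\to\infty$ and then $T_0\to\infty$, we obtain from \eqref{eq:poisson}
\[
r\ge\E\big[y\,\phi(N^\infty)-\mu N^\infty\phi(N^\infty-1)\big]=L(y).
\]
Therefore $k\mu u=y-r\le y-L(y)$. This gives $u<1$ and $f(u)\le y$, and so $L(y)\ge L(f(u))$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:stable}}\label{app:stable}

\begin{proof}
If $P$ has spectral radius less than $1$, a whole itinerary has a finite expected number of calls, so all rates are finite.

Now let $P$ be stochastic and irreducible, with exponential travel times. Put $\Lambda=\sum_i\la_i$, $\kappa=\sum_ik_i\mu_i$ and $\bar k=\sum_ik_i$. If all $r_i$ are finite, summing \eqref{eq:flow} gives $\Lambda=\sum_ik_i\mu_iu_i$. This is less than $\kappa$ by Theorem~\ref{thm:lower}.

Conversely, let $\Lambda<\kappa$. The numbers of cars at the block-faces and on the edges form a Markov chain; let $Z(s)$ be their total. Generate the departures from $i$ by thinning a Poisson clock of rate $k_i\mu_i$. Let $\Pi$ be the total number of rings in $[0,1]$, a Poisson$(\kappa)$ variable. At most $\bar k+\Pi$ cars park during $[0,1]$.

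Start from any state with $Z(0)=z$, and fix $i$ and $0<\delta<s\le1$. At least $z-\bar k$ cars are cruising. By irreducibility, their itineraries call at $i$ during $(s-\delta,s)$ independently, each with probability at least some $p(s,\delta)>0$. As $z\to\infty$, more than $\bar k+\Pi$ of them do so with probability tending to $1$, uniformly in the state. One of these cars is then rejected at $i$ during $(s-\delta,s)$. So $N_i(s)=k_i$, unless the clock of $i$ rang in $(s-\delta,s]$.

Since $\delta$ is arbitrary, $\Pr(N_i(s)=k_i)\to1$ uniformly in the state. The expected number of departures in $[0,1]$ therefore tends to $\kappa$. Thus $\E[Z(1)-z]\le-\eta$ for some $\eta>0$ and all large $z$. The increment has a uniformly bounded second moment, so there is a constant $C$ with
\[
\E[Z(1)^2-z^2]\le C-2\eta z
\]
in every state. Summing from the empty state gives $\sum_{m<n}\E Z(m)\le Cn/(2\eta)$.

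Finally, $\E Z(s)\le\E Z(\lfloor s\rfloor)+\Lambda$. Attempts occur at rate at most $\Lambda+\theta Z(s)$, where $\theta$ is the largest travel rate. Hence all $y_i$, and so all $r_i$, are finite.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Fix $0<h<T$ and $M=\lfloor T/h\rfloor$. We describe the first $M$ steps of the $h$-network as a Markov chain in which all cars are present from the start. Its \emph{sites} are the elements of $\mathcal S=V\times\{0,\dots,M-1\}$.

Just before the attempts of a step, a car is at $(i,0)$ if it is parked at $i$ or is about to try $i$. It is at $(i,l)$, $l\ge1$, if its next attempt is at $i$ in $l$ steps; this may be its first attempt. Cars due later than this cannot affect the first $M$ steps and are discarded. In step $1$ the site counts are independent Poisson variables with means
\begin{equation}\label{eq:means}
m_{(i,l)}=\int_{lh}^{(l+1)h}\la_i(s)\,ds .
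\end{equation}

Set $k_{(i,0)}=k_i$, set $k_{(i,l)}=0$ for $l\ge1$, and set $\beta_{(i,l)}=\beta_i$ for all $l$. Define a substochastic matrix $Q$ on $\mathcal S$ by
\[
Q_{(i,0),(j,l)}=q_{ij}(l+1),\qquad Q_{(i,l),(i,l-1)}=1\quad(l\ge1),
\]
with all other entries zero. For $a,b\in\mathbb Z_+^{\mathcal S}$, let $\Phi(a,b)$ be the random configuration produced by the following independent choices:
\begin{itemize}
\item each of $a_v$ \emph{staying} cars at $v$ remains there with probability $\beta_v$, and otherwise disappears;
\item each of $b_v$ \emph{moving} cars at $v$ goes to $z$ with probability $Q_{vz}$, and disappears with the remaining probability.
\end{itemize}
We do not require $a\le k$ in this definition. One step of the chain takes $n$ to $\Phi(n\wedge k,(n-k)^+)$.

Charge $c_t(v)$ for each car moving from $v$ in step $t$. Here $c_t((i,0))=c_i(th)$ for $t\le M$, and $c_t(v)=0$ otherwise. Condition \eqref{eq:T} and the hypothesis on the $c_i$ give
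\begin{equation}\label{eq:two}
\beta_v\le\beta_z\ \text{ whenever }Q_{vz}>0,\qquad\qquad\beta_vc_{t+1}(v)\le c_t(v).
\end{equation}
Let $F_t(n)$ be the expected cost of steps $t,\dots,M$ from configuration $n$. Then $F_{M+1}=0$ and
\begin{equation}\label{eq:bellman}
F_t(n)=W_t\big(n\wedge k,(n-k)^+\big),\qquad W_t(a,b)=c_t\cdot b+\E F_{t+1}(\Phi(a,b)).
\end{equation}
Write $\Delta_vF(n)=F(n+e_v)-F(n)$, where $e_v$ is the unit vector at $v$.

\begin{prop}\label{prop:key}
Under \eqref{eq:two}, for all $1\le t\le M+1$, $n\in\mathbb Z_+^{\mathcal S}$ and $v\in\mathcal S$:
\begin{enumerate}[label=(\roman*)]
\item $\Delta_vF_t(n)\ge0$;
\item $\beta_v\Delta_vF_t(n)\le\beta_vc_t(v)+\sum_zQ_{vz}\Delta_zF_t(n)$;
\item the matrix $\big(\Delta_z\Delta_{z'}F_t(n)\big)_{z,z'\in\mathcal S}$ is positive semidefinite.
\end{enumerate}
\end{prop}

\begin{proof}[Proof of Theorem~\ref{thm:main} from Proposition~\ref{prop:key}]
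Let $n$ have independent Poisson coordinates with means $m_v$, and put $J_h(m)=\E F_1(n)$. Since $F_1$ grows at most linearly, the Poisson series can be differentiated term by term:
\[
\frac{\partial J_h}{\partial m_v}=\E\Delta_vF_1(n),\qquad\frac{\partial^2J_h}{\partial m_v\,\partial m_{v'}}=\E\Delta_v\Delta_{v'}F_1(n).
\]
By (i) and (iii), $J_h$ is nondecreasing and convex. The map $\la\mapsto m$ in \eqref{eq:means} is linear and order preserving. By Lemma~\ref{lem:discrete}, $J_h(m)\to J(\la)$ as $h\to0$. This proves (a).

Taking $c_i\equiv1$ and $c_j\equiv0$ for $j\ne i$ shows that $\E R_i(T)/T$ is convex in $\la$. Its pointwise limit $r_i$ is therefore convex, which is (b).

By (b), the feasible set of \eqref{eq:P2} is convex. On that set $r$ is finite, and the objective is given by \eqref{eq:objective}. It is concave because $w-Pw\ge0$. This proves (c).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:key}]
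All three statements hold for $t=M+1$. Assume them for $t+1$.

\emph{Moving costs at least as much as staying.} For arbitrary $a,b$, put
\[
d(z)=\E\Delta_zF_{t+1}(\Phi(a,b)),
\]
which is nonnegative by (i). An extra car makes its choice independently of the others, so
\begin{equation}\label{eq:first}
\begin{aligned}
W_t(a+e_v,b)-W_t(a,b)&=\beta_vd(v),\\
W_t(a,b+e_v)-W_t(a,b)&=c_t(v)+(Qd)(v).
\end{aligned}
\end{equation}
Averaging (ii) for $t+1$ over $\Phi(a,b)$ and using \eqref{eq:two} gives
\[
\beta_vd(v)\le\beta_vc_{t+1}(v)+(Qd)(v)\le c_t(v)+(Qd)(v).
\]
Hence
\begin{equation}\label{eq:exchange}
W_t(a+e_v,b)\le W_t(a,b+e_v)\qquad\text{for all }a,b,v.
\end{equation}

\emph{Statements (i) and (ii).} Now fix $n$, and take $a=n\wedge k$ and $b=(n-k)^+$. By \eqref{eq:bellman}, $\Delta_vF_t(n)$ equals the first difference in \eqref{eq:first} if $n_v<k_v$, and the second otherwise. So, for every $v$,
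\[
0\le\beta_vd(v)\le\Delta_vF_t(n)\le c_t(v)+(Qd)(v).
\]
This gives (i). For (ii), use the upper bound at $v$, then \eqref{eq:two}, then the lower bound at each $z$:
\begin{align*}
\beta_v\Delta_vF_t(n)-\beta_vc_t(v)&\le\sum_zQ_{vz}\beta_vd(z)\\
&\le\sum_zQ_{vz}\beta_zd(z)\le\sum_zQ_{vz}\Delta_zF_t(n).
\end{align*}

\emph{Statement (iii).} With the same $a$ and $b$, let
\[
H_{zz'}=\E\Delta_z\Delta_{z'}F_{t+1}(\Phi(a,b)),\qquad
K_{vz}=\begin{cases}\beta_v\mathbf 1\{z=v\},&n_v<k_v,\\ Q_{vz},&n_v\ge k_v.\end{cases}
\]
The matrix $H$ is positive semidefinite by the induction hypothesis. A single car added to $n$ at $v$ contributes a car at $z$ to the next configuration with probability $K_{vz}$.

Add two cars, at $v$ and $v'$. Suppose first that $v\ne v'$, or that $v=v'$ and $n_v\ne k_v-1$. Then each is staying or moving just as if it had been added alone. The two cars choose independently, and the linear term $c_t\cdot b$ has zero second differences. Hence
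\[
\Delta_v\Delta_{v'}F_t(n)=\sum_{z,z'}K_{vz}K_{v'z'}H_{zz'}=(KHK^\top)_{vv'} .
\]

In the remaining case $v=v'$ and $n_v=k_v-1$, so one car stays and the other moves. Had both stayed, the same computation would give
\[
W_t(a+2e_v,b)-2W_t(a+e_v,b)+W_t(a,b)=(KHK^\top)_{vv}.
\]
The actual second difference has $W_t(a+e_v,b+e_v)$ as its first term. It therefore exceeds $(KHK^\top)_{vv}$ by
\[
\omega_v=W_t(a+e_v,b+e_v)-W_t(a+2e_v,b),
\]
and $\omega_v\ge0$ by \eqref{eq:exchange} applied at $(a+e_v,b)$. Setting $\omega_v=0$ at all other sites, we have
\[
\big(\Delta_v\Delta_{v'}F_t(n)\big)_{v,v'}=KHK^\top+\operatorname{diag}(\omega),
\]
which is positive semidefinite.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:examples}}\label{app:examples}

\begin{proof}
We use repeatedly that pointwise limits of convex functions are convex. A \emph{burst of size $s$} is demand of total mass $s$, spread evenly over an interval whose length tends to $0$.

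(i) Sufficiency is Theorem~\ref{thm:main}(a). For necessity, send to space $1$ a burst of size $s$ at time $0$ and a burst of size $m$ at time $1$. Let $n$ be Poisson with mean $s$. As $m\to\infty$, the second burst fills every free space, so $\E R_2(2)-m$ tends to
\[
\E(n-2)^+-2+e^{-\mu_1}\Pr(n\ge1)+e^{-\mu_2}\Pr(n\ge2).
\]
The second derivative in $s$ at $0$ is $e^{-\mu_2}-e^{-\mu_1}$. It is negative if $\mu_1<\mu_2$.

(ii) Take $\la=(m,s,0)$, $\mu_1=m^2$ and $\mu_2=1$. The pair $(N_1,N_2)$ is a Markov chain that does not depend on $\mu_3$. Let $\mathcal Q$ be its generator and $\pi$ its stationary law. In state $\sigma=(\sigma_1,\sigma_2)$, attempts reach space $3$ at rate $\ell(\sigma)=\sigma_2(s+m\sigma_1)$.

Let $\nu(\sigma)$ be the stationary probability of $\sigma$ with space $3$ occupied. Then
\[
\mu_3\nu(\sigma)=\ell(\sigma)\big(\pi_\sigma-\nu(\sigma)\big)+(\nu\mathcal Q)(\sigma).
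\]
As $\mu_3\to\infty$, this gives $\nu\to0$ and then $\mu_3\nu(\sigma)\to\ell(\sigma)\pi_\sigma$. Since $r_3=\sum_\sigma\ell(\sigma)\nu(\sigma)$,
\[
\mu_3r_3\to s^2\pi_{01}+(s+m)^2\pi_{11}.
\]
Balance at space $1$, at the state $(1,0)$, and at space $2$ gives
\begin{gather*}
\pi_{10}+\pi_{11}=\frac1{1+m},\qquad(m^2+m+s)\pi_{10}=m\pi_{00}+\pi_{11},\\
\pi_{01}+\pi_{11}=s(\pi_{00}+\pi_{10})+m\pi_{10}.
\end{gather*}
As $m\to\infty$, the second equation gives $m\pi_{10}-\pi_{00}\to0$. The third then gives $\pi_{00}\to1/(2+s)$, and the first gives $m\pi_{11}\to(1+s)/(2+s)$. Thus
\[
\lim_{m\to\infty}\ \lim_{\mu_3\to\infty}\frac{\mu_3r_3}{m}=\frac{1+s}{2+s},
\]
which is strictly concave. So $r_3$ is not convex in $s$ for some finite $m$ and $\mu_3>1$.

(iii) Take one space with $P=0$ and parking time exactly $1$. Send bursts of sizes $s_1,s_2,s_3$ at times $0$, $2/3$ and $4/3$. The expected number of rejections is a smooth function of the sizes. Its Hessian at the origin records the number of rejections caused by each pair of arrivals, and so equals
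\[
\begin{bmatrix}1&1&0\\1&1&1\\0&1&1\end{bmatrix}.
\]
This matrix has determinant $-1$.

(iv) Scale time so that $\mu_1=\mu_2=1$. We always have $u_1=\la_1/(1+\la_1)$. If $\la_2=0$, the two spaces together form an Erlang loss system, so $u_1+u_2=\la_1(1-B_2(\la_1))$. The demands $\la_1=2,3,5$ then give the occupancy vectors
\[
\Big(\frac23,\frac8{15}\Big),\qquad\Big(\frac34,\frac{45}{68}\Big),\qquad\Big(\frac56,\frac{175}{222}\Big).
\]
The midpoint of the first and third is $(3/4,\,489/740)$. Any demand with $u_1=3/4$ has $\la_1=3$. By Lemma~\ref{lem:limits}, $u_2$ is nondecreasing in $\la_2$, so such a demand has $u_2\ge45/68>489/740$. The midpoint is therefore not attainable.
\end{proof}

\end{document}
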